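# Online Learning with Queries to Committed Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Chiang and Lu, an online player may read $B$ bits of the loss vector before choosing one of $N$ actions. Losses are stored in an order-preserving binary code, and distinct losses differ by at least $\delta$. Their adversary may decide each bit after it is queried, and they asked what happens if it must commit to the loss vector first.

We show that one query per round then makes the regret independent of the number of rounds $T$, and we study what further queries can achieve. For each fixed $s\ge1$, a budget of $4s-1$ gives regret at most $\exp(O(\delta^{-1/s}\ln^2(2/\delta)))\ln N$ on every code, whatever its length. Conversely, for small $\delta$ we construct a code on which a budget of $4s$ leaves regret at least $\exp(\Omega(\delta^{-1/s}))\ln N$ for large $T$. For the worst code, the exponent of $1/\delta$ is therefore exactly $1/\lceil B/4\rceil$ when $B\equiv0,3\pmod 4$. The same holds for $B=1,2$. For the remaining budgets, two extra queries suffice to reach that exponent.

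## 1 Introduction

A player who repeatedly chooses among $N$ actions can keep her total loss over $T$ rounds within $O(\sqrt{T\ln N})$ of that of the best action. This difference is called her regret, and without advance information the bound cannot be improved in general [5]. It is natural to ask how much a brief look at the coming losses is worth.

Chiang and Lu [7] measure such a look in bits. Each loss is written as a $K$-bit string, smaller losses have smaller strings, and distinct losses differ by at least $\delta$. The player reads $B$ bits before acting. Their algorithm has regret $(N\ln N)/\delta$ once $B\ge NK/2+3K/2-1$, against an adversary who may choose each bit after seeing the query. Their first open question is whether queries become more powerful when the loss vector is fixed beforehand. We call such losses *committed*.

Later work studies committed losses with stronger queries. Russo et al. [12] consider queries that reveal the best action. Bhaskara et al. [4] obtain regret $O(\ln N)$ from one exact comparison of two actions per round, which can be implemented with $2K$ bits. The closest result is that of Di Gregorio et al. [8]. If every comparison is correct with probability $(1+\beta)/2$, they obtain regret $O(\min\{\sqrt{T\ln N},(\ln N)/\beta\})$, and they prove a matching lower bound for that oracle. These results do not say what can be done with a few bits of a long string.

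We first show that, for any code, the regret is governed by how well $B$ queries can compare two codewords. With one query, this already gives regret at most $2^{\min\{K,1/\delta\}}\ln N$. So the answer to the question of Chiang and Lu is yes. In particular, for a code of minimum length, one bit gives regret $O((\ln N)/\delta)$.

The regret $(N\ln N)/\delta$ holds for every code with gap $\delta$, however long. One might hope that a few queries to committed losses also give a regret polynomial in $1/\delta$ on every code. We show that no constant budget does. For fixed $s$, small $\delta$, large $T$ and the worst code, the optimal regret with $B=4s-1$ or $B=4s$ is
$$\exp\!\big(\delta^{-1/s+o(1)}\big)\cdot\ln N .$$
Thus four queries give the same exponent as one. Seven or eight queries replace $1/\delta$ by its square root, eleven or twelve by its cube root, and so on. The hard codes have equally spaced loss values and length $O(\delta^{-1/s})$, so the difficulty comes entirely from the representation.

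Comparing two strings amounts to evaluating a decision list, and our proofs are related to degree–weight tradeoffs for such lists. These were studied on the full cube by Beigel [2], Klivans and Servedio [9], and Servedio, Tan and Thaler [13]. Podolskii and Proskurin [11] treat both the cube and Hamming balls, and Long and Servedio [10] study halfspaces over Hamming balls. Those bounds depend on the number of variables, whereas we need bounds in terms of the number of points in an arbitrary domain.

For the upper bound, we settle pairs of codewords in stages and bound the number of stages by a dimension count. For the lower bound, we use Beigel's doubling argument on a code far too sparse to contain all the strings that it would visit. We get around this by moving two strings, and showing that at each step one of the two can be put into a form from which it can move again. The same proofs determine, for every fixed degree, the exponent of the weight needed for decision lists on arbitrary $n$-point domains.

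Two questions remain. For $B\ge5$ with $B\equiv1,2\pmod4$, we only place the exponent between $1/\lceil B/4\rceil$ and $2/\lceil B/2\rceil$. Also, our algorithm preprocesses the code, and we do not know how to do this efficiently.

Section 2 gives the definitions and the reduction to comparisons. Section 3 treats a budget of one bit. Section 4 states the main result, whose upper bound is completed in Section 5 and whose lower bound is proved in Section 6. The appendices contain the proof of the reduction and the result on decision lists.

## 2 Preliminaries

A *code* is a set $X\subseteq\{0,1\}^K$ with $|X|\ge 2$, ordered lexicographically, together with a strictly increasing map $f:X\to[0,1]$. It has *gap* $\delta$ if distinct values of $f$ differ by at least $\delta$. In that case $|X|\le1+1/\delta$. The player knows the code and the parameters $N\ge2$, $B\ge 1$ and $T$.

In round $t$, the adversary first fixes $x^t_1,\dots,x^t_N\in X$, possibly depending on earlier rounds. The player then queries at most $B$ of these bits, adaptively and with randomness, and chooses an action $i_t$. She suffers the loss $\ell^t_{i_t}$, where $\ell^t_i=f(x_i^t)$, and sees the whole loss vector. Her regret is
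$$\mathbb E\Big[\sum_t\ell^t_{i_t}-\min_i\sum_t\ell^t_i\Big].$$
Let $R$ be the smallest regret she can guarantee. Our lower bounds use adversaries who fix all rounds in advance.

A *comparator* is a randomized algorithm that queries at most $B$ bits of a pair $(x,y)$ and outputs $\pm1$. We identify it with its expected output $b(x,y)$. The comparators form the convex hull of finitely many decision trees, and each is a polynomial of degree at most $B$ in the $2K$ bits. A comparator has *margin* $\beta$ if, for all $x,y\in X$, we have $b(x,y)\ge\beta$ when $x>y$ and $b(x,y)\le-\beta$ when $x<y$.

Given a comparator $b$ and a rate $\eta\in(0,1]$, the algorithm $\mathcal A(b,\eta)$ acts as follows in round $t$. It is the two-sample form of the weighted average algorithm used in [4, 8].

**Step 1.** Draw $i$ and $j$ independently from the distribution $p^t$, where $p^t_k\propto\exp(-\eta\sum_{t'<t}\ell^{t'}_k)$.

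**Step 2.** Run $b$ on $(x_i^t,x_j^t)$. Play $j$ if the output is $+1$, and play $i$ otherwise.

Write $\Delta(x,y)=f(x)-f(y)$ and define
$$\varphi(\eta)=\min_b\ \max_{x,y\in X}\ \big(\eta\,\Delta(x,y)^2-b(x,y)\,\Delta(x,y)\big).$$
This function is continuous and nondecreasing, and $0\le\varphi(\eta)\le\eta$. Let $\eta^*$ be the largest $\eta\in(0,1]$ with $\eta\varphi(\eta)\le(\ln N)/T$. The following lemma is proved in Appendix A. It determines $R$ up to an absolute constant for every code and budget with $\eta^*\le1/4$.

**Lemma 2.1.**

*(a) For every $\eta\in(0,1]$, the algorithm $\mathcal A(b,\eta)$ with a comparator attaining $\varphi(\eta)$ has regret at most $(\ln N)/\eta+T\varphi(\eta)/2$. Hence $R\le 3(\ln N)/(2\eta^*)$.*

*(b) If $\eta^*\le1/4$, then $R\ge(\ln N)/(64\eta^*)$.*

A comparator with margin $\beta>0$ satisfies $b\Delta\ge\beta|\Delta|\ge\beta\Delta^2$. It therefore attains $\varphi(\beta)=0$, and

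$$R\le(\ln N)/\beta. \tag{2.1}$$

We obtain comparators from polynomials. Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$.

**Lemma 2.2.** *If $P$ is a polynomial in $K$ variables with degree at most $B$ and $\|P\|\le1$, then $P(x-y)$ is a comparator. Here $x-y\in\{-1,0,1\}^K$ is the coordinatewise difference.*

*Proof.* Choosing between $2x_k-1$ and $1-2y_k$ with equal probability costs one query and gives a sign with mean $x_k-y_k$. Select each monomial of $P$ with probability equal to the absolute value of its coefficient. Generate an independent sign for each of its factors, counted with multiplicity, and output their product times the sign of the coefficient. With the remaining probability, output a fair sign. ∎

## 3 A Special Case

We begin with a budget of one bit. For a code with $X=\{0,1\}^K$, let $d_k$ be the largest difference in $f$ between two consecutive strings that first differ at position $k$. Put $D=\sum_{k=1}^K2^{k-1}d_k$.

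**Theorem 3.1.** *Suppose that losses are committed and $B=1$.*

*(a) Every code with gap $\delta$ has $R\le2^{\min\{K,1/\delta\}}\ln N$.*

*(b) If $X=\{0,1\}^K$, then $R\le\max\{1,D\}\ln N$. If also $D>4$, then $\sup_TR\ge(D\ln N)/64$.*

For example, equally spaced values on $\{0,1\}^K$ give $D\le1$. With ordinary binary notation, one bit therefore gives regret at most $\ln N$ at any precision.

*Proof.* (a) Let $k_1<\dots<k_m$ be the positions at which some two codewords first differ. Each is also the first difference of two consecutive codewords, so $m\le\min\{K,|X|-1\}$. By Lemma 2.2, $\sum_j2^{-j}(x_{k_j}-y_{k_j})$ is a comparator. Its margin is at least $2^{-m}$, and (2.1) applies.

(b) We show that $\varphi(\eta)=0$ exactly when $\eta\le1/D$. Suppose $b\Delta\ge\eta\Delta^2$ on all pairs. The same then holds for $(b(x,y)-b(y,x))/2$. As $b$ makes one query, this function has the form $\sum_ka_k(x_k-y_k)$ with $\sum_k|a_k|\le1$.

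Consecutive strings have the form $u10\cdots0$ and $u01\cdots1$, so
$$a_k-\sum_{j>k}a_j\ge\eta d_k\qquad\text{for every }k. \tag{3.1}$$
Multiplying by $2^{k-1}$ and summing gives $1\ge\sum_ka_k\ge\eta D$.

Conversely, equality in (3.1) defines positive numbers $a_k$ with sum $\eta D$, and these give a comparator when $\eta\le1/D$. Telescoping over consecutive strings shows that $b(x,y)\ge\eta\Delta(x,y)$ for all $x>y$. Since this $b$ is antisymmetric, $\varphi(\eta)=0$.

Lemma 2.1(a) now gives the upper bound. If $D>4$, then $\eta^*\to1/D<1/4$ as $T\to\infty$, and Lemma 2.1(b) gives the lower bound. ∎

## 4 Main Result

The comparator in Theorem 3.1(a) loses a factor of two at every relevant position. With more queries, it can deal with many positions at once. The next theorem says how much this saves.

**Theorem 4.1.** *Suppose that losses are committed.*

*(a) Let $r=\lceil B/2\rceil$. For every code with gap $\delta$, and all $N$ and $T$,*
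$$R\le\exp\!\big(O(r\,\delta^{-2/r}\ln^2(2/\delta))\big)\ln N,$$
*where the implied constant is absolute.*

*(b) For each integer $s\ge1$ there are $c_s,\delta_s>0$ with the following property. For every $\delta\le\delta_s$, there is a code with gap $\delta$, equally spaced values and length $K=O_s(\delta^{-1/s})$ on which*
$$R\ge\exp\!\big(c_s\,\delta^{-1/s}\big)\ln N$$
*for all $B\le4s$, $N\ge2$ and $T\ge\exp(\delta^{-1/s})\ln N$.*

For $B\in\{4s-1,4s\}$ we have $r=2s$, so the two exponents of $1/\delta$ agree. For $B\le4$, part (b) and Theorem 3.1(a) show that the worst-case regret is $2^{\Theta(1/\delta)}\ln N$ for small $\delta$ and large $T$. We prove part (a) here and part (b) in Section 6.

### 4.1 The Algorithm

For a nonzero $z\in\{-1,0,1\}^K$, let $\operatorname{lev}(z)$ be the position of its first nonzero entry, called its *level*. Let $\operatorname{sgn}(z)$ be that entry. The algorithm rests on the following lemma, whose bound does not depend on $K$. We prove it in Section 5.

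**Lemma 4.1.** *Let $Z$ be a set of $n\ge1$ nonzero vectors in $\{-1,0,1\}^K$, and let $r\ge1$ be an integer. There is a polynomial $P$ with integer coefficients and degree at most $2r-1$ such that $\operatorname{sgn}(z)P(z)\ge1$ for all $z\in Z$, and*
$$\|P\|\le(n^3+1)^{\,r\,n^{1/r}\log_2(2n+1)}.$$

Before the first round, the algorithm applies the lemma to $Z=\{x-y: x,y\in X,\ x\ne y\}$. It sets $\beta=1/\|P\|$ and $b(x,y)=\beta P(x-y)$, and then runs $\mathcal A(b,\beta)$.

### 4.2 Proof of Theorem 4.1(a)

Since $2r-1\le B$, Lemma 2.2 shows that $b$ is a comparator. We have $\operatorname{sgn}(x-y)=1$ exactly when $x>y$, so $b$ has margin $\beta$. By (2.1), the regret is at most $\|P\|\ln N$. Finally, $n\le|X|^2\le4/\delta^2$, so $\ln\|P\|=O(r\delta^{-2/r}\ln^2(2/\delta))$. ∎

## 5 Proof of Lemma 4.1

Call a polynomial $q(\zeta_1,\dots,\zeta_K)$ *small* if it has integer coefficients, degree at most $r-1$, and $\|q\|\le n$. Given $Y\subseteq Z$, say that a small $q$ *exposes* $z\in Y$ if $q(z)\ne0$ and $q$ vanishes on every element of $Y$ of smaller level. Let $Y'$ be the set of elements of $Y$ that no small polynomial exposes.

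Set $Y_1=Z$ and $Y_{t+1}=Y_t'$. The constant $1$ exposes the elements of smallest level, so there is a last nonempty set $Y_m$. We first build $P$ from these $m$ stages and then bound $m$.

For each exposed $z\in Y_t$, choose a polynomial $q_z$ that exposes it, and put
$$P_t=\sum_{z\in Y_t\setminus Y_{t+1}}\zeta_{\operatorname{lev}(z)}\,q_z^2 .$$
Then $\|P_t\|\le n^3$. Consider the term indexed by $z$ at a point $z'\in Y_t$.

- If $\operatorname{lev}(z')<\operatorname{lev}(z)$, it vanishes because $q_z(z')=0$.
- If $\operatorname{lev}(z')>\operatorname{lev}(z)$, it vanishes because $z'_{\operatorname{lev}(z)}=0$.
- If the levels agree, it equals $\operatorname{sgn}(z')\,q_z(z')^2$.

Thus $\operatorname{sgn}(z')P_t(z')$ is nonnegative on $Y_t$ and at least $1$ on $Y_t\setminus Y_{t+1}$.

As in [9], we combine the pieces with geometric weights. Let $W=n^3+1$ and $P=\sum_{t=1}^mW^{m-t}P_t$, so that $\|P\|\le W^m$. A point $z\in Y_t\setminus Y_{t+1}$ lies in all of $Y_1,\dots,Y_t$, and hence
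$$\operatorname{sgn}(z)P(z)\ge W^{m-t}-n^3\sum_{j=0}^{m-t-1}W^j=1 .$$

It remains to show that $m\le r\kappa n^{1/r}$, where $\kappa=\log_2(2n+1)$. Let $H_e(Y)$ be the dimension of the space of real functions on $Y$ given by polynomials of degree at most $e$. We use the following claim, proved in Subsection 5.1.

**Claim 5.1.** *For nonempty $Y\subseteq Z$ and $0\le e\le r-1$,*
$$H_{e+1}(Y)-H_{e+1}(Y')\ge H_e(Y)/\kappa .$$

Summing over stages gives $H_{e+1}(Y_t)\ge\kappa^{-1}\sum_{j=t}^mH_e(Y_j)$. Since $H_0(Y_t)=1$ for $t\le m$, induction on $e$ gives
$$H_e(Y_t)\ge\kappa^{-e}\binom{m-t+e}{e}\qquad(0\le e\le r,\ 1\le t\le m).$$
Therefore
$$n\ge H_r(Y_1)\ge\frac{m^r}{\kappa^r\,r!}\ge\Big(\frac m{r\kappa}\Big)^r,$$
which proves the lemma. ∎

### 5.1 Proof of Claim 5.1

Let $H=H_e(Y)\le n$, and choose $H$ monomials of degree at most $e$ that are linearly independent on $Y$. Let $\mathcal F$ be the set of their combinations with coefficients in $\{-1,0,1\}$. Every member of $\mathcal F$ is small.

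Order $Y$ by increasing level, breaking ties arbitrarily. Call $z$ a *pivot* if some $q\in\mathcal F$ is nonzero at $z$ and zero at all earlier elements.

We count pivots by the pigeonhole argument of Siegel's lemma. A nonzero member of $\mathcal F$ is nonzero somewhere on $Y$, and the first such point is a pivot. So the $2^H$ combinations with coefficients in $\{0,1\}$ have distinct value vectors on the pivots. Each value is an integer in $[-n,n]$. Hence there are at least $H/\kappa$ pivots.

For each pivot $z$, take a corresponding $q$ and let $g_z=\zeta_{\operatorname{lev}(z)}q$. This polynomial has degree at most $e+1$. It is nonzero at $z$ and zero at all earlier elements, so the functions $g_z$ are linearly independent on $Y$.

If $g_z(z')\ne0$ for some $z'\in Y$, then $z'$ has the same level as $z$, and $q$ exposes $z'$. So every $g_z$ vanishes on $Y'$. Restricting functions of degree at most $e+1$ from $Y$ to $Y'$ is therefore a surjection whose kernel has dimension at least $H/\kappa$. ∎

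## 6 Lower Bounds

We now prove Theorem 4.1(b). Extra queries cannot hurt the player, so we fix $s$ and take $B=4s$. The main work is in the following lemma.

**Lemma 6.1.** *There are constants $w$ and $A\ge2^s$, depending only on $s$, such that for every integer $L\ge2$ there is a set $X\subseteq\{0,1\}^{Lw}$ with $2\le|X|\le AL^s$ on which no comparator with $4s$ queries has margin greater than $2^{2-L}$.*

*Proof of Theorem 4.1(b).* Take $L=\lfloor(A\delta)^{-1/s}\rfloor$, and give the strings of $X$ equally spaced values from $0$ to $1$. Since $|X|\le1/\delta$, this code has gap $\delta$. Put $\beta_0=2^{2-L}$ and $\eta_0=2\beta_0/\delta$. For small $\delta$ we have $L\ge2$ and $\eta_0\le1/4$.

By Lemma 6.1, every comparator has a pair $x\ne y$ with $b\Delta\le\beta_0|\Delta|$. For $\eta\ge\eta_0$, this pair satisfies
$$\eta\Delta^2-b\Delta\ge|\Delta|\,(\eta|\Delta|-\beta_0)\ge\eta\delta^2/2 .$$
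So $\eta\varphi(\eta)\ge2\beta_0^2>4^{-L}$ for all $\eta\ge\eta_0$.

As $L\le\delta^{-1/s}/2$, the assumption on $T$ gives $4^{-L}\ge(\ln N)/T$. Hence $\eta^*<\eta_0$, and Lemma 2.1(b) gives
$$R\ge\delta\,2^{L-9}\ln N\ge\exp(c_s\delta^{-1/s})\ln N$$
for a suitable $c_s>0$ and all small $\delta$. ∎

### 6.1 The Code

Choose an integer $J$ so large that, with
$$w=8B^2J\qquad\text{and}\qquad C=2^{B+3}(w+1)^B,$$
we have $2^J\ge2C^2$. This is possible because $C$ is polynomial in $J$. Let $K=Lw$. Divide the positions into $L$ blocks of length $w$, numbered so that block $L$ is leftmost and block $1$ is rightmost. Individual positions are still counted from the left.

We use the construction of Alon, Babai and Itai [1]. It gives a multiset $S$ of at most $2(2K)^{s-1}$ strings of length $K$ such that any $2s-1$ bits of a uniformly random $\sigma\in S$ are independent and uniform.

Let $U$ consist of all strings $u$ for which there are $i\in\{2,\dots,L\}$ and $\sigma\in S$ such that:

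- the blocks numbered above $i$ are zero;
- blocks $i$ and $i-1$ are arbitrary;
- the blocks numbered below $i-1$ agree with $\sigma$.

Let $\theta=0101\cdots01$ and $X=\{\theta\oplus u:u\in U\}$. Then $|X|\le L\,4^w|S|\le AL^s$, where $A=2\cdot4^w(2w)^{s-1}$.

From now on we name each codeword by its string $u$, which does not change the degree of any polynomial. If the first $1$ of $u$ comes strictly before that of $v$, then $u$ names the larger codeword exactly when this $1$ is at an odd position. As $w$ is even, parity can be measured within a block.

For $2\le i\le L$ and a nonzero $h\in\{0,1\}^w$, we define two random elements of $U$, called *patterns* of *height* $i$ and *head* $h$. Both are zero above block $i$ and equal to $h$ in block $i$. They differ in their *tail*, which consists of the blocks below $i$.

- In the *short* pattern $[h]_i$, the whole tail is copied from a uniform $\sigma\in S$.
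- In the *long* pattern $\langle h\rangle_i$, block $i-1$ is uniform, and the lower blocks are copied from an independent uniform $\sigma\in S$.

In both cases any $2s-1$ bits of the tail are independent and uniform.

Two patterns are *separated* if they differ in height or in head. The order of the two codewords is then determined by the heights and heads, whatever the tails are.

### 6.2 Three Facts about Polynomials

Part (c) of the next lemma is Beigel's doubling argument [2].

**Lemma 6.2.** *Let $p$ be a polynomial of degree at most $B$ on $\{0,1\}^w$.*

*(a) If $p$ does not change sign, then $|\mathbb E\,p|\ge\max|p|/(w+1)^B$ under the uniform distribution.*

*(b) For every nonzero $h'$, some $a\notin\{0,h'\}$ has $|p(a)|\ge|p(0)|/2^{B+1}$.*

*(c) Suppose that $p(a)\ge0$ whenever the first $1$ of $a$ is at an odd position and $p(a)\le0$ whenever it is at an even position, or vice versa. Then some $a\ne0$ has $|p(a)|\ge2^J|p(0)|$.*

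*Proof.* (a) There are at most $(w+1)^B$ nonzero Fourier coefficients, and each has absolute value at most $\mathbb E|p|=|\mathbb E\,p|$.

(b) Choose $B+1$ coordinates, omitting at least one coordinate where $h'$ is $1$. By the degree bound, the sum of $(-1)^{|a|}p(a)$ over the strings supported on these coordinates is zero. So one of the terms with $a\ne0$ is as large as required.

(c) We may assume $p(0)\ne0$. Suppose that $a$ is supported on the last $8B^2j$ positions, where $0\le j<J$, and that $V=|p(a)|>0$. Among the next $8B^2$ positions to the left, take the $4B^2$ whose parity prescribes the sign opposite to that of $p(a)$.

Starting from $a$, set each of these positions to $1$ independently with probability $\tau$. Let $Q(\tau)$ be the expected value of $p$. This is a polynomial of degree at most $B$. Writing $e_k$ for the unit vectors at the chosen positions, we have
$$|Q'(0)|=\Big|\sum_k\big(p(a+e_k)-p(a)\big)\Big|\ge4B^2V .$$
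Markov's inequality for polynomials [6] states that $\max_{[0,1]}|Q'|\le2B^2\max_{[0,1]}|Q|$. Hence some string supported on the last $8B^2(j+1)$ positions has $|p|\ge2V$. Start with $a=0$ and apply this step $J$ times. ∎

### 6.3 Proof of Lemma 6.1

Let $b$ have margin $\beta>0$ on $X$. For two patterns $F$ and $G$, let $b(F,G)$ be the expectation of $b$ over independent draws, and call $|b(F,G)|$ the *value* of the pair. Every separated pair has value between $\beta$ and $1$. We will increase the value by alternating two moves.

The first move shortens one of two long patterns, although we cannot choose which one. This is the only place where the relation between $B$ and the independence of $S$ matters.

**Claim 6.1.** *Suppose that $\langle h\rangle_i$ and $\langle h'\rangle_j$ are separated and have value $V$. Then some separated pair with the same heights, consisting of one short and one long pattern, has value at least $V/4$.*

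*Proof.* Consider
$$E(h,h')=b(\langle h\rangle_i,\langle h'\rangle_j)-b([h]_i,\langle h'\rangle_j)-b(\langle h\rangle_i,[h']_j)+b([h]_i,[h']_j).$$
Expand $b(u,v)$ into multilinear monomials $\mu(u)\nu(v)$. Each contributes its coefficient times
$$\big(\mathbb E\,\mu(\langle h\rangle_i)-\mathbb E\,\mu([h]_i)\big)\,\big(\mathbb E\,\nu(\langle h'\rangle_j)-\mathbb E\,\nu([h']_j)\big).$$
The first factor is zero unless $\mu$ contains at least $2s$ tail variables, and likewise for the second. The total degree is at most $4s$, so a contributing monomial contains only tail variables. Therefore $E(h,h')$ does not depend on the heads.

Choose heads $g,g'$ that give a separated pair at heights $i,j$ in the opposite order. If $i=j$, swap $h$ and $h'$. Otherwise, replace the head of the higher pattern by one whose first $1$ has the other parity.

The four expectations for $(h,h')$ all have one sign, and the four for $(g,g')$ all have the other. The identity $E(h,h')=E(g,g')$ therefore says that the values of the four short–long and long–short pairs have the same sum as the values of the four long–long and short–short pairs. The latter sum is at least $V$. ∎

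The second move raises a short pattern by one block. It gains a large factor when that pattern is in the lead, and it loses a much smaller factor otherwise.

**Claim 6.2.** *Suppose that a separated pair of value $V$ consists, in either order, of $[h]_i$ with $i<L$ and $\langle h'\rangle_j$. Then $[h]_i$ can be replaced by some $\langle a\rangle_{i+1}$ so that the pair is separated and has value at least $4V/C$. If $i\ge j$, the value can be made at least $2^J\cdot4V/C$.*

*Proof.* For $a,c\in\{0,1\}^w$, consider the random element of $U$ with zeros above block $i+1$, with $a$ in block $i+1$, with $c$ in block $i$, and with the lower blocks copied from a uniform $\sigma\in S$. Let $p(a,c)$ be the expectation of $b$ when this string replaces $[h]_i$. Then $p$ has degree at most $B$, and $|p(0,h)|=V$.

If $i\ge j$, then for $a\ne0$ the sign of $p(a,c)$ is determined by the parity of the first $1$ in $a$. Lemma 6.2(c) gives $a\ne0$ with $|p(a,h)|\ge2^JV$. If $i<j$, Lemma 6.2(b) gives $a\notin\{0,h'\}$ with $|p(a,h)|\ge V/2^{B+1}$.

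In both cases $\langle a\rangle_{i+1}$ and $\langle h'\rangle_j$ are separated, so $p(a,\cdot)$ does not change sign. By Lemma 6.2(a), the new value is
$$|\mathbb E_c\,p(a,c)|\ge|p(a,h)|/(w+1)^B .$$
Both bounds now follow from the definition of $C$. ∎

Start with two long patterns of height $2$ and distinct heads. Their value is at least $\beta$. While both heights are below $L$, apply Claim 6.1 and then Claim 6.2. Each such step produces two separated long patterns and increases one height by one.

A step that increases the maximum height multiplies the value by at least $2^J/C$, and there are exactly $L-2$ such steps. Every other step increases the minimum height and multiplies the value by at least $1/C$. There are at most $L-2$ of these. The final value is at most $1$, so
$$1\ge\beta\,(2^J/C^2)^{L-2}\ge\beta\,2^{L-2}.$$
This proves Lemma 6.1. ∎

## A Proof of Lemma 2.1

**(a)** We follow the variance argument of [8]. Let $m_t$ and $v_t$ be the mean and variance of $\ell^t_i$ for $i\sim p^t$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
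$$\ln\sum_ip_i^te^{-\eta\ell_i^t}\le-\eta m_t+\eta^2v_t .$$
The left sides sum to at least $-\ln N-\eta\min_i\sum_t\ell_i^t$. Hence
$$\sum_t(m_t-\eta v_t)\le\min_i\sum_t\ell_i^t+\frac{\ln N}\eta .$$
Given the sampled actions $i$ and $j$, the expected loss is
$$\tfrac12\big(\ell_i^t+\ell_j^t-b\Delta\big)\le\tfrac12\big(\ell_i^t+\ell_j^t-\eta\Delta^2+\varphi(\eta)\big).$$
The losses are fixed before $i$ and $j$ are drawn, so $\mathbb E\,\Delta^2=2v_t$. The expected loss in round $t$ is thus at most $m_t-\eta v_t+\varphi(\eta)/2$. Summing over $t$ proves (a).

**(b)** Put $\eta=\eta^*\le1/4$. By continuity, $\eta\varphi(\eta)=(\ln N)/T$. For a distribution $\pi$ on $X^2$, write
$$v=\mathbb E_\pi\Delta^2\qquad\text{and}\qquad g=\max_b\mathbb E_\pi[b\Delta]\ge0 .$$
The minimax theorem gives a $\pi$ with $\eta v-g=\varphi(\eta)$. Thus $g\le\eta v$ and $v\ge(\ln N)/(T\eta^2)$.

If $b(x,y)$ is a comparator, then so is $-b(y,x)$. Averaging $\pi$ with its transpose therefore preserves $v$ and does not increase $g$. So we may take $\pi$ to be symmetric.

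Let $d=\lfloor\log_2N\rfloor$ and $\tau=\lfloor T/d\rfloor$. Since $(\ln N)/T\le\eta^2\le1/16$, we have $T\ge d$, and so $\tau\ge T/(2d)\ge T/(3\ln N)$. Hence $\tau v\ge1/(3\eta^2)$. Mixing $\pi$ with a pair $(x,x)$ scales $v$ and $g$ by the same factor, so we can arrange that
$$\tau v=V:=\frac1{16\eta^2}\ge1\qquad\text{and}\qquad\tau g\le\frac1{16\eta}.$$

We use the standard device of one phase per bit of the best action, as in [3]. Label the actions with strings in $\{0,1\}^d$, using every label at least once. There are $d$ phases of $\tau$ rounds each, and any remaining rounds have equal losses for all actions. In each round of phase $k$, draw $(x,y)\sim\pi$ independently. An action receives $x$ if bit $k$ of its label is $0$, and receives $y$ otherwise.

Given the past, the player acts as a comparator on $(x,y)$, where choosing an action that receives $y$ counts as output $+1$. Her expected loss is therefore at least $\mathbb E[f(x)+f(y)]/2-g/2$.

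Let $\Sigma_k$ be the sum of $\Delta$ over phase $k$. Some action is on the better side in every phase. Its total loss is the sum of the midpoints $(f(x)+f(y))/2$ minus $\sum_k|\Sigma_k|/2$.

The summands of $\Sigma_k$ are independent, symmetric and bounded by $1$ in absolute value. So $\mathbb E\Sigma_k^2=V$ and $\mathbb E\Sigma_k^4\le3V^2+V\le4V^2$. Hölder's inequality gives
$$\mathbb E|\Sigma_k|\ge\frac{(\mathbb E\Sigma_k^2)^{3/2}}{(\mathbb E\Sigma_k^4)^{1/2}}\ge\frac{\sqrt V}2=\frac1{8\eta}.$$
Consequently,
$$R\ge\frac d2\Big(\frac1{8\eta}-\frac1{16\eta}\Big)=\frac d{32\eta}\ge\frac{\ln N}{64\eta}.\qquad∎$$

## B Decision Lists on Small Domains

A decision list is a sequence of literals, each with an output $\pm1$, ending in a default rule whose literal is the constant $1$. Its value is the output of the first true literal. An integer polynomial $P$ *represents* the list on a set of Boolean points if it is nonzero and has the same sign as the list at each of them. Its *weight* is $\|P\|$.

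**Theorem B.1.** *Fix $d\ge1$ and let $s=\lceil d/2\rceil$. On any set of at most $n$ Boolean points, every decision list has a representation of degree at most $d$ and weight $\exp(O_d(n^{1/s}\ln^2(2n)))$. For all large $n$, some such set and list require weight $\exp(\Omega_d(n^{1/s}))$.*

*Proof.* For the upper bound, map each point to the vector whose $k$th entry is the $k$th literal times its output. The value of the list is $\operatorname{sgn}$ of this vector. Apply Lemma 4.1 with $r=s$. Substituting the literals increases the weight by a factor of at most $2^d$.

For the lower bound, take the set $U\setminus\{0\}$ of Section 6.1 with $L=\lfloor(n/A)^{1/s}\rfloor$. Take the list that outputs $+1$ or $-1$ according to the parity of the position of the first $1$. Let $P$ represent it with degree at most $2s$, and write $P(F)$ for its expectation on a pattern $F$.

As in Claim 6.1, only monomials consisting of $2s$ tail variables contribute to $P(\langle h\rangle_i)-P([h]_i)$. This difference therefore does not depend on $h$. For heads $h$ and $g$ with opposite outputs, it follows that
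$$|P(\langle h\rangle_i)|+|P(\langle g\rangle_i)|=|P([h]_i)|+|P([g]_i)| .$$
So from any long pattern we can pass to a short one of the same height, losing a factor of at most two in $|P|$. Lemma 6.2(c) and (a), applied as in Claim 6.2, then give a long pattern one block higher and gain a factor of at least $2^J/(w+1)^B\ge4$.

At height $2$ we have $|P|\ge1$, because the coefficients are integers. We therefore reach a pattern $F$ of height $L$ with $\|P\|\ge|P(F)|\ge2^{L-2}$. ∎
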